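# Adjacency Criterion In Every Co-dimension For Gradient Flow With Multiple Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** X. Chen determined which regions of attraction of the flow $\dot H=[H,[H,\pi(H)]]$ share a boundary of co-dimension one, for real symmetric matrices with a generic spectrum. We compute the dimension of the common boundary of any collection of regions. The stable equilibria are the vertices of a convex polytope, and the closures of the regions of any set of vertices meet in co-dimension equal to the dimension of the smallest face containing that set. This holds for every spectrum, on every real flag manifold, and for every smooth, strictly convex, Weyl-invariant potential of the diagonal. The proof rests on a new adjacency criterion, which replaces Morse-Bott and transversality assumptions by conditions on a family of open sets indexed by faces. Finally, for Chen's flow with distinct eigenvalues, we show that the adjacent pairs are unchanged by all $C^1$-small perturbations with convergent trajectories if and only if no three consecutive eigenvalues form an arithmetic progression.

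## I. Introduction

A gradient flow with several local maxima divides its state space into regions of attraction. The way these regions touch decides which outcomes a small error in the initial condition can produce. Points on the boundary of many regions are the most sensitive, and one would like to know which regions meet and along how large a set.

A standard test case is the double bracket flow $\dot H=[H,[H,\pi(H)]]$, where $\pi(H)$ is the diagonal part of a symmetric matrix $H$ (see [2], [3], [4]). Chen [1] gave an adjacency criterion for Morse-Bott gradient flows and applied it to this flow. He assumed that the spectrum is *strongly disjoint*, meaning that disjoint nonempty sets of eigenvalues have different means. He proved that two of the $n!$ regions share a boundary of co-dimension one exactly when their diagonal matrices differ by an exchange of two consecutive eigenvalues. These pairs are the edges of the permutohedron.

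In this paper, we show that every face of the polytope is reflected in the dynamics. Let $U_v$ be the region of attraction of a stable equilibrium $v$. Let $S$ be a nonempty set of stable equilibria, and let $F(S)$ be the smallest face containing $S$. Our main result, Theorem 14, is the formula

$$\operatorname{codim}\bigcap_{v\in S}\overline{U_v}=\dim F(S).\tag{1}$$

It extends Chen's theorem in three ways.

- It covers every co-dimension and any number of regions. For $n$ distinct eigenvalues, all $n!$ regions have a common boundary, of co-dimension exactly $n-1$.
- The spectrum is arbitrary, so the potential need not be Morse-Bott. For the spectrum $\{-1,0,1\}$, for instance, the equilibria with zero diagonal form three crossing circles.
- It holds on all real flag manifolds, including Hermitian and quaternionic isospectral manifolds, and for a class of flows that contains those of all smooth, strictly convex, Weyl-invariant potentials of the diagonal.

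To our knowledge, [1] is the only earlier determination of adjacency for this flow. The general theory of stability boundaries [5], [6] assumes hyperbolicity and transversality, and we assume neither. Our description of the equilibria follows the Morse theory of the norm square of a moment map, due to Kirwan [7] and developed for isoparametric submanifolds by Mare [8]. Convergence in that setting is usually obtained from the Łojasiewicz inequality [9], and exponential convergence of bracket flows is studied in [10].

Our criterion is related to the KKM lemma [11] and its polytopal versions [12], [13], from which we borrow the degree of a cover. On a $k$-dimensional polytope such results yield $k+1$ sets with a common point. Here a dimension hypothesis forces the sets of all the vertices to meet.

The paper is arranged as follows. Section II proves the criterion. Section III introduces the manifolds and the flows. Section IV describes the equilibria, and Section V bounds the dimensions of their stable sets. Section VI proves (1). Section VII treats perturbations of Chen's flow.

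## II. Adjacency criterion

Let $M$ be a smooth manifold of dimension $N$. For $X\subset M$, we write $\dim X$ for the covering dimension and $\dim_H X$ for the Hausdorff dimension. We put $\operatorname{codim}X=N-\dim X$ and $\operatorname{codim}\varnothing=\infty$. Recall from [14] that $\dim X\le\dim_HX$, and that the dimension of a finite union of locally closed sets is the largest of their dimensions. Two disjoint open sets are **adjacent** if their closures meet in co-dimension one.

Homology is singular, with coefficients in $\mathbb Z_2$.

**Fact 1.** *If $V\subset M$ is open, $X$ is closed in $V$, and $\operatorname{codim}X>k$, then $\mathrm H_k(V,V-X)=0$.*

Indeed, Alexander duality [15, Sec. 6.9] identifies this group with the compactly supported Čech cohomology of $X$ in degree $N-k$, which vanishes above $\dim X$.

Let $\mathcal P$ be a finite **polytopal complex**: a finite family of convex polytopes, closed under taking faces (including $\varnothing$), any two of which meet in a common face. Suppose that an open set $U_F\subset M$ is given for each $F\in\mathcal P$. In applications it is the region of attraction of an attractor labelled by $F$. Put

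$$C_F=U_F-\bigcup_{G\subsetneq F}U_G,\qquad C_\infty=M-\bigcup_{F\in\mathcal P}U_F .$$

**Theorem 2 (Adjacency criterion).** *Suppose that $\dim\mathcal P\le r$ and that the following conditions hold.*

*(A1) $U_\varnothing=\varnothing$, and $U_F\cap U_G=U_{F\cap G}$ for all $F,G$.*

*(A2) For each nonempty $F$ there is a continuous map $j:F\to M$ with $j(G)\subset U_G$ for every face $G$ of $F$.*

*(A3) $\operatorname{codim}C_F\ge\dim F$ for each nonempty $F$, and $\operatorname{codim}C_\infty>r$.*

*Let $S$ be a nonempty set of vertices. If some member of $\mathcal P$ contains $S$, and $F(S)$ is the smallest one, then (1) holds. Otherwise $\bigcap_{v\in S}\overline{U_v}$ has co-dimension greater than $r$.*

*Proof.* By (A1), the sets $C_G$ and $C_\infty$ partition $M$. If $v\notin G$, the open set $U_G$ misses $U_v$, and hence misses $\overline{U_v}$. Therefore

$$\bigcap_{v\in S}\overline{U_v}\subset C_\infty\cup\bigcup_{G\supset S}C_G.\tag{2}$$

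With (A3), this gives the lower bounds on the co-dimension.

Now fix $F$ of dimension $k$, and put

$$U=U_F,\qquad C=C_F,\qquad T=U\cap\bigcap_{v\text{ a vertex of }F}\overline{U_v}.$$

It remains to show that $\operatorname{codim}T\le k$. For $k=0$, the set $T=U$ is open and nonempty by (A2). Let $k\ge1$. Then $T\subset C$ by (2), and both sets are closed in $U$.

*Step 1: a map that vanishes exactly on $C$.* Place $F$ in $\mathbb R^k$ with the origin in its interior. For each facet $G$, choose $n_G$ so that $\langle n_G,\cdot\rangle\le1$ on $F$, with equality exactly on $G$. Choose a continuous function $\chi_G\ge0$ on $U$ that is positive exactly on $U_G$. Define

$$\rho(x)=\sum_G\chi_G(x)\,n_G .$$

Call a facet $G$ *active* at $x$ if $x\in U_G$. No facet is active on $C$, so $\rho=0$ there.

Let $x\in U-C$. Then some facet is active. The intersection $G(x)$ of the active facets satisfies $x\in U_{G(x)}$, so it is nonempty. Pairing with a point of $G(x)$ shows that no nontrivial nonnegative combination of the active $n_G$ vanishes. In particular $\rho(x)\ne0$. Moreover, $G(x)$ is the set on which $\langle\rho(x),\cdot\rangle$ attains its maximum over $F$. We obtain a homomorphism

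$$\rho_*:\mathrm H_k(U,U-C)\to\mathrm H_k(\mathbb R^k,\mathbb R^k-0)=\mathbb Z_2 .$$

*Step 2: $\rho_*$ is nonzero.* The map $j$ of (A2) sends $(F,\partial F)$ to $(U,U-C)$. Put

$$\rho_0(y)=\sum_G\chi_G(j(y))\max\{\langle n_G,y\rangle,0\}\,n_G .$$

A point $y\in\partial F$ lies on some facet, and that facet is active at $j(y)$. Hence $\langle\rho_0(y),y\rangle>0$, so the segment from $\rho_0(y)$ to $y$ avoids $0$. By Step 1, so does the segment from $\rho(j(y))$ to $\rho_0(y)$. Thus $\rho\circ j$ is homotopic to the inclusion, as a map from $(F,\partial F)$ to $(\mathbb R^k,\mathbb R^k-0)$. It follows that $\rho_*j_*[F]\ne0$.

*Step 3: $\rho_*$ vanishes away from $T$.* For each vertex $v$ of $F$, let $V_v=U-\overline{U_v}$. Choose $\ell_v\ne0$ such that $v$ is the only maximizer of $\langle\ell_v,\cdot\rangle$ on $F$. If $\rho(x)$ is a positive multiple of $\ell_v$, then $G(x)=\{v\}$, so $x\in U_v$. Hence $\rho$ maps $(V_v,V_v-C)$ into the pair $(\mathbb R^k,\mathbb R^k-[0,\infty)\ell_v)$, which has trivial homology. So $\rho_*$ vanishes on the image of $\mathrm H_k(V_v,V_v-C)$.

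By (A3) and Fact 1, $\mathrm H_{k-1}(V',V'-C)=0$ for every open $V'\subset U$. The relative Mayer-Vietoris sequence then shows that

$$\mathrm H_k(V_1,V_1-C)\oplus\mathrm H_k(V_2,V_2-C)\to\mathrm H_k(V_1\cup V_2,(V_1\cup V_2)-C)$$

is onto for all open $V_1,V_2\subset U$. By induction, $\rho_*$ vanishes on the image of $\mathrm H_k(V,V-C)$, where $V=\bigcup_vV_v=U-T$.

*Step 4.* Since $V-C=U-C$, the sequence

$$\mathrm H_k(V,V-C)\to\mathrm H_k(U,U-C)\to\mathrm H_k(U,U-T)$$

is exact. By Steps 2 and 3, $j_*[F]$ has a nonzero image in the last group. Fact 1 gives $\operatorname{codim}T\le k$. ∎

*Remark.* On a compact manifold, the characterization of adjacent pairs in Chen's criterion [1, Fact 1] is the case $r=1$. His hypothesis attaches each critical manifold $K$ of co-index one to the one or two stable critical manifolds reached by its unstable manifold. Take the stable critical manifolds as vertices, and join two of them if some $K$ is attached to both. Let $U_F$ be the union of the regions of the vertices of $F$ and of the stable manifolds of those $K$ attached only to vertices of $F$. Unstable curves supply the maps in (A2).

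## III. Isospectral manifolds and a class of double bracket flows

Let $\mathfrak g$ be a real semisimple Lie algebra of matrices, closed under transposition, with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY^T)$. Every real semisimple Lie algebra has such a realization. Let $\mathfrak k$ and $\mathfrak p$ be its skew-symmetric and symmetric parts. Let $K$ be the compact connected group with Lie algebra $\mathfrak k$, acting by conjugation. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, and let $\pi:\mathfrak p\to\mathfrak a$ be the orthogonal projection.

Let $\Sigma\subset\mathfrak a$ be the set of restricted roots, and write $\alpha(x)=\langle\alpha,x\rangle$. The root space $\mathfrak g_\alpha$ has dimension $m_\alpha$, and $\mathfrak g_0$ is the centralizer of $\mathfrak a$. The Weyl group $W$ is generated by the reflections $s_\alpha$. Each $H\in\mathfrak p$ has an orthogonal decomposition

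$$H=\pi(H)+\sum_{\alpha\in\Sigma}H_\alpha,\qquad H_\alpha\in\mathfrak g_\alpha,\quad H_{-\alpha}=H_\alpha^T .$$

Fix any nonzero $\Lambda\in\mathfrak a$. The orbit $M=K\cdot\Lambda$ is a **real flag manifold**. Let $P$ be the convex hull of $W\Lambda$; its vertices are the points of $W\Lambda$. For a subset or a point $S$ of $P$, we write $F(S)$ for the smallest face containing it.

The basic example is $\mathfrak g=\mathfrak{sl}(n,\mathbb R)$. After subtracting a multiple of the identity, $M$ is the manifold $Sym(\Lambda)$ of symmetric matrices with spectrum $\Lambda$. The map $\pi$ takes the diagonal $(d_1,\dots,d_n)$, the roots are the functions $d_i-d_j$, and the $H_\alpha$ are the off-diagonal entries.

For $a\in\mathfrak a$, put $h_a(H)=\langle a,H\rangle$. Let $\mathfrak k^a$ be the centralizer of $a$ in $\mathfrak k$, and let $K^a$ be the corresponding connected group. Let $W^a$ be generated by the $s_\alpha$ with $\alpha(a)=0$. We use the following standard results [16], [17]; the statements about $\pi$ are Kostant's convexity theorem [18].

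**Fact 3.** *(i) Every element of $\mathfrak p$ is $K$-conjugate to an element of $\mathfrak a$. Moreover, $M\cap\mathfrak a=W\Lambda$ and $\pi(M)=P$.*

*(ii) The critical set of $h_a$ on $M$ is $\{H\in M:[a,H]=0\}$. It is the union of the orbits $Y=K^a\cdot v$, where $v$ is a vertex, and $\pi(Y)=\operatorname{conv}(W^av)$.*

*(iii) A vertex $v$ maximizes $h_a$ on $P$ if and only if $\alpha(a)\alpha(v)\ge0$ for all roots $\alpha$. Dually,*

$$P\subset v-\operatorname{cone}\{\alpha:\alpha(v)>0\}.$$

*The same inclusion holds for $\operatorname{conv}(W^av)$, using only the roots with $\alpha(a)=0$.*

Since $|H|$ is constant on $M$, a vertex $v$ is the only point of $M$ that projects to $v$. Also, for any vertex $v$,

$$N=\sum_{\alpha(v)>0}m_\alpha,\qquad\dim(K^a\cdot v)=\sum_{\alpha(v)>0,\ \alpha(a)=0}m_\alpha.\tag{3}$$

We study the flows

$$\dot H=f(H)=[\Omega(H),H],\qquad\Omega(H)=\sum_{\alpha\in\Sigma}c_\alpha(H)\,\alpha(\pi(H))\,H_\alpha.\tag{4}$$

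Here the **weights** $c_\alpha=c_{-\alpha}\ge0$ are smooth functions on $M$, and we require $c_\alpha(H)>0$ whenever $\alpha(\pi(H))\ne0$. The matrix $\Omega(H)$ lies in $\mathfrak k$, so $f$ is tangent to $M$. Weighted generators of this kind occur in the physics literature; see [19].

The choice $c_\alpha=1$ gives Chen's flow $\dot H=[H,[H,\pi(H)]]$. More generally, let $\phi$ be a smooth, strictly convex, $W$-invariant function on $\mathfrak a$. The function $\alpha(\nabla\phi(x))$ vanishes where $\alpha(x)=0$, so $\alpha(\nabla\phi(x))/\alpha(x)$ extends smoothly. Strict monotonicity of $\nabla\phi$, applied to $x$ and $s_\alpha x$, makes this quotient positive where $\alpha(x)\ne0$. Taking it as $c_\alpha$, with $x=\pi(H)$, gives

$$\dot H=[H,[H,\nabla\phi(\pi(H))]],$$

the gradient flow of $\phi\circ\pi$ for the normal metric.

For $a\in\mathfrak a$ and $\Omega\in\mathfrak k$ we have $\langle a,[\Omega,H]\rangle=\langle[a,H],\Omega\rangle$. Along (4), therefore,

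$$\dot h_a=\sum_\alpha c_\alpha(H)\,\alpha(a)\,\alpha(\pi(H))\,|H_\alpha|^2.\tag{5}$$

In particular, $\Psi(H)=\frac12|\pi(H)|^2$ satisfies

$$\dot\Psi=\sum_\alpha c_\alpha(H)\,\alpha(\pi(H))^2|H_\alpha|^2,\qquad|f|^2\le C\dot\Psi.\tag{6}$$

From here on, $C$ without a subscript denotes a positive constant that may change from line to line.

**Lemma 4.** *Let $Y=K^a\cdot v$, let $p\in Y$, and put $\mathfrak n=\bigoplus_{\alpha(a)>0}\mathfrak g_\alpha$.*

*(i) The map $A_pz=[p,z]$ is a symmetric operator on $\mathfrak n$. Its eigenvalues are the numbers $\alpha(v)$ with $\alpha(a)>0$, each counted $m_\alpha$ times. For $z\in\mathfrak g_\alpha\subset\mathfrak n$ we have $\langle A_pz,z\rangle=\alpha(\pi(p))|z|^2$.*

*(ii) The orthogonal complement of $T_pY$ in $T_pM$ is $\{z+z^T:z\in\operatorname{im}A_p\}$.*

*(iii) If $H\in M$ is at a small distance $\delta$ from $Y$, and $p$ is its nearest point on $Y$, then*

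$$H=p+z+z^T+O(\delta^2),\qquad h_a(H)-h_a(p)=O(\delta^2),$$

*where $z\in\operatorname{im}A_p$ and $|z|$ is comparable to $\delta$. The estimates are uniform over $Y$.*

*Proof.* The centralizer of $a$ preserves $\mathfrak n$, and $A_p$ is conjugate to $A_v$ under $K^a$. For a root $\beta$, the space $[p_\beta,\mathfrak g_\alpha]$ lies in $\mathfrak g_{\alpha+\beta}$, which is orthogonal to $\mathfrak g_\alpha$. This proves (i).

We have $\mathfrak k=\mathfrak k^a\oplus\{z-z^T:z\in\mathfrak n\}$ and

$$[z-z^T,p]=-A_pz-(A_pz)^T.\tag{7}$$

These vectors are orthogonal to $T_pY=[\mathfrak k^a,p]$, which proves (ii). Part (iii) follows from (ii), the compactness of $Y$, and the fact that $Y$ is critical for $h_a$. ∎

## IV. The set of equilibria

In this section, we split the equilibria into submanifolds and show that all trajectories converge exponentially.

**Lemma 5.** *A point $p\in M$ is an equilibrium if and only if $[\pi(p),p]=0$, and then $\Omega(p)=0$. The equilibria form a finite disjoint union of compact sets*

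$$E=Y\cap\pi^{-1}(b),\qquad Y=K^b\cdot v.$$

*Proof.* By (6), $\dot\Psi$ vanishes at $p$ exactly when $\alpha(\pi(p))p_\alpha=0$ for all $\alpha$. This gives the first statement.

If $p$ is an equilibrium and $b=\pi(p)$, then $p$ lies in some orbit $K^b\cdot v$ by Fact 3. The point $b$ belongs to $\operatorname{conv}(W^bv)$ and is fixed by $W^b$. Hence it is the barycenter of $W^bv$, and only finitely many $b$ occur. ∎

The sets $E$ may be singular. For an equilibrium $p$, let $R(p)\subset\mathfrak a$ be the span of the roots with $p_\alpha\ne0$. Note that $R(p)\perp b$.

**Lemma 6.** *Each $E$ is a finite union of submanifolds $X$ with the following property. The space $R(p)=R$ is constant on $X$, and for some vertex $v\in Y$,*

$$\dim X=\sum_{\alpha\in R,\ \alpha(v)>0}m_\alpha-\dim R.\tag{8}$$

*Proof.* Fix one of the finitely many possible spaces $R$. Choose $a\in R^\perp$ so that the roots vanishing on $a$ are exactly those in $R$. A point $p\in E$ with $R(p)=R$ commutes with $a$, so it lies in one of finitely many orbits $Y'=K^a\cdot v$. Since $R\perp b$, we have $Y'\subset Y$. By Fact 3, $\pi(Y')\subset v+R$.

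Suppose that $x\in R$ is orthogonal to $\pi(T_pY')$. Then $\langle[x,p],\Omega\rangle=0$ for all $\Omega\in\mathfrak k^a$. As $[x,p]\in\mathfrak k^a$, we get $[x,p]=0$. This means $x\perp R(p)$, so $x=0$. Hence $\pi:Y'\to v+R$ is a submersion at $p$.

The roots with $q_\alpha\ne0$ span $R$ for all $q$ in an open subset of $Y'$. So $X=\{p\in E\cap Y':R(p)=R\}$ is a submanifold of co-dimension $\dim R$ in $Y'$. Now use (3). ∎

**Theorem 7.** *There is $\kappa>0$ such that every trajectory of (4) converges to an equilibrium $p$, with $|H(t)-p|=O(e^{-\kappa t})$.*

*Proof.* By (6), the $\omega$-limit set consists of equilibria. It is connected, so it lies in a single $E=Y\cap\pi^{-1}(b)$. The function $w(t)=\frac12|b|^2-\Psi(H(t))$ decreases to zero.

Let $\delta$ be the distance from $H(t)$ to $Y$. On $Y$ we have $h_b=|b|^2$. Convexity of the squared norm and Lemma 4(iii) give, for large $t$,

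$$w\le|b|^2-h_b(H)\le C\delta^2\le C\sum_{\alpha(b)>0}|H_\alpha|^2 .$$

Near $E$, the coefficients in (6) with $\alpha(b)>0$ are bounded below by a positive constant. Thus $w\le-C\dot w$, with a constant that depends only on $E$. Hence $w=O(e^{-2\kappa t})$, and one $\kappa$ serves for the finitely many $E$.

By (6) and the Cauchy-Schwarz inequality, $\int_t^{t+1}|\dot H|\le C\sqrt{w(t)}$. Summing over unit intervals finishes the proof. ∎

## V. The linearization and the stable sets

For a face $F$ of $P$, let $U_F$ be the set of points whose limit lies in $Z_F=M\cap\pi^{-1}(F)$. Then $C_F$ consists of the points whose limit projects to the relative interior of $F$. In this section, we bound its dimension.

The **co-index** of an equilibrium $p$ is the number of positive eigenvalues of $Df(p)$. It can be smaller than $\dim F(\pi(p))$, so counting unstable directions will not be enough.

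**Lemma 8.** *Let $p\in E=Y\cap\pi^{-1}(b)$, and let $v$ be any vertex in $Y$. The eigenvalues of $Df(p)$ are real, and the number of negative ones is*

$$\nu=\sum_{\alpha(v)>0,\ \alpha(b)>0}m_\alpha.\tag{9}$$

*If all $c_\alpha(p)$ are positive, the co-index of $p$ is*

$$\dim R(p)+\sum_{\alpha(v)>0>\alpha(b)}m_\alpha.\tag{10}$$

*Proof.* Since $\alpha(b)p_\alpha=0$ for all $\alpha$,

$$Df(p)\xi=\Big[\sum_\alpha c_\alpha(p)\big(\alpha(b)\xi_\alpha+\alpha(\pi(\xi))p_\alpha\big),\ p\Big].$$

Use Lemma 4 with $a=b$. Let $\Theta$ be the positive definite operator on $\mathfrak n$ that multiplies $\mathfrak g_\alpha$ by $c_\alpha(p)\alpha(b)$. By (7), $Df(p)$ preserves the normal space of $Y$ and acts on it by $z\mapsto-A_p\Theta z$.

The operator $A_p\Theta$ is similar to $\Theta^{1/2}A_p\Theta^{1/2}$. So it is diagonalizable, with the same numbers of positive and negative eigenvalues as $A_p$, and its image is $\operatorname{im}A_p$. The normal space therefore contributes $\nu$ negative eigenvalues, and as many positive ones as the sum in (10).

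On $T_pY$ we have $Df(p)=B\pi$, where $B:\mathfrak a\to T_pY$ is given by $Bx=[\sum_\alpha c_\alpha(p)\alpha(x)p_\alpha,p]$. The nonzero eigenvalues of $B\pi$ are those of $\pi B$, and

$$\langle x',\pi Bx\rangle=\sum_\alpha c_\alpha(p)\,\alpha(x')\alpha(x)\,|p_\alpha|^2 .$$

This form is symmetric and positive semidefinite. Its rank is $\dim R(p)$ when the weights are positive. ∎

The next lemma is the Lyapunov-Perron estimate, with the limit point as a parameter.

**Lemma 9.** *Let $X\subset E$ be a submanifold, and let $W^s(X)$ be the set of points whose limit lies in $X$. Then $\dim_HW^s(X)\le\dim X+\nu$.*

*Proof.* Work in a chart centered at a point of $X$. Let $A=Df(0)$, and let $\Pi$ be the spectral projection for its $\nu$ negative eigenvalues. Choose $\gamma\in(0,\kappa)$ smaller than the absolute values of these eigenvalues, and put $\|y\|=\sup_{t\ge0}e^{\gamma t}|y(t)|$.

Suppose that $\dot y=Ay+g$, with $\|y\|$ and $\|g\|$ finite. The other eigenvalues of $A$ are nonnegative, so

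$$y(t)=e^{tA}\Pi y(0)+\int_0^te^{(t-\tau)A}\Pi g(\tau)\,d\tau-\int_t^\infty e^{(t-\tau)A}(1-\Pi)g(\tau)\,d\tau .$$

Hence $\|y\|\le C(|\Pi y(0)|+\|g\|)$.

Let $\Gamma$ be the set of initial points of trajectories $p+y(t)$ with $p\in X$, $|p|<\delta$ and $\|y\|\le\delta$. Take two of them, $p_1+y_1$ and $p_2+y_2$, and put $y=y_1-y_2$. Since $f(p_1)=f(p_2)=0$, we have $\dot y=Ay+g$ with

$$g=\big(f(p_1+y_1)-f(p_1+y_2)-Ay\big)+\big(f(p_1+y_2)-f(p_1)-f(p_2+y_2)+f(p_2)\big).$$

Thus $\|g\|\le C\delta(\|y\|+|p_1-p_2|)$. For small $\delta$ this gives

$$|y(0)|\le C\big(|\Pi y(0)|+|p_1-p_2|\big).$$

So $\Gamma$ is a Lipschitz image of a subset of $X\times\mathbb R^\nu$.

By Theorem 7, a trajectory converging to $p\in X$ with $|p|<\delta$ lies in $\Gamma$ at some integer time. Countably many such neighborhoods cover $X$. Hence $W^s(X)$ is covered by countably many diffeomorphic images of sets like $\Gamma$. ∎

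We now relate these counts to the faces of $P$.

**Lemma 10.** *Let $v$ be a vertex, let $b\in\operatorname{conv}(W^bv)$, and put*

$$I=\{\alpha\in\Sigma:\alpha(v)>0\ge\alpha(b)\}.$$

*Then $\dim F(b)\le\dim\operatorname{span}I$.*

*Proof.* Let $L=\operatorname{span}I$ and $\Sigma'=\{\alpha\in\Sigma-L:\alpha(b)>0\}$. Every root outside $L$ that is positive on $v$ belongs to $\Sigma'$. Every $\alpha\in\Sigma'$ satisfies $\alpha(v)\ge0$, since otherwise $-\alpha\in I$.

Let $\alpha\in\Sigma'$ and $\beta\in I$. The root $s_\beta\alpha=\alpha+k\beta$ lies outside $L$. If $k\le0$, it is positive on $b$. If $k>0$, it is positive on $v$. In both cases it belongs to $\Sigma'$. So $\Sigma'$ is invariant under the group generated by the $s_\beta$ with $\beta\in I$.

Let $a$ be the average of the orbit of $b$ under this group. Then $a\perp L$, and $\alpha(a)>0$ for all $\alpha\in\Sigma'$. Among the roots positive on $v$, those in $L$ vanish on $a$ and the others are positive on $a$. By Fact 3(iii), the face on which $h_a$ is maximal is $P\cap(v+L)$.

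Fact 3(iii) also shows that $v-b$ is a combination of roots with $\alpha(b)=0$ and $\alpha(v)>0$. These roots lie in $I$, so $b$ belongs to that face. ∎

**Theorem 11.** *For every nonempty face $F$ of $P$, we have $\dim_HC_F\le N-\dim F$.*

*Proof.* The set $C_F$ is a finite union of sets $W^s(X)$, with $X$ as in Lemma 6 and $F(b)=F$. Take $v$ and $R$ from that lemma. The roots positive on $v$ fall into three disjoint classes: those positive on $b$, those in $R$, and those in $I-R$. By (3), (8) and (9),

$$N-\dim X-\nu=\dim R+\sum_{\alpha\in I-R}m_\alpha\ \ge\ \dim\operatorname{span}I\ \ge\ \dim F(b).\tag{11}$$

The last inequality is Lemma 10. Now apply Lemma 9. ∎

## VI. Application of the criterion on real flag manifolds

It remains to show that the $U_F$ are open and to construct the map in (A2). For a nonempty proper face $F$, choose $a$ so that $F$ is the set of maximizers of $h_a$ on $P$. Put $Q_F=\max_Mh_a-h_a$, which vanishes exactly on $Z_F$.

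**Lemma 12.** *There are $\epsilon,\eta>0$ such that $\dot Q_F\le-\eta Q_F$ on $\{Q_F\le\epsilon\}$. Consequently $U_F$ is open and contains $Z_F$.*

*Proof.* By Fact 3, $Z_F$ is a finite union of orbits $K^a\cdot v$, where $v$ is a vertex of $F$. For such a vertex, $\alpha(v)\ge0$ whenever $\alpha(a)>0$. So $A_p$ is positive semidefinite for every $p\in Z_F$.

By Lemma 4(i), $\alpha(\pi(p))\ge0$ whenever $\alpha(a)>0$. If equality holds, then $\mathfrak g_\alpha\subset\ker A_p$, and so $z_\alpha=0$ for all $z\in\operatorname{im}A_p$. It follows that

$$q_p(z)=\sum_{\alpha(a)>0}c_\alpha(p)\,\alpha(a)\,\alpha(\pi(p))\,|z_\alpha|^2$$

is positive definite on $\operatorname{im}A_p$. By compactness, this is uniform in $p$.

Let $H$ be at a small distance $\delta$ from $Z_F$. By (5) and Lemma 4(iii),

$$\dot Q_F=-2q_p(z)+O(\delta^3),\qquad Q_F=O(\delta^2),$$

with $|z|$ comparable to $\delta$. This proves the inequality. Hence $U_F$ is the set of points whose trajectory enters the open set $\{Q_F<\epsilon\}$. ∎

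Jacobi matrices are known to parametrize the polytope in the classical cases [20], [21]. We need only an approximate parametrization, valid for all $M$. Its first step is Kostant's regularity argument [22].

**Lemma 13.** *For every $\delta>0$ there is a continuous map $j:P\to M$ with $|\pi(j(y))-y|\le\delta$ for all $y\in P$.*

*Proof.* Choose a system of simple roots, and a unit vector $e_\alpha\in\mathfrak g_\alpha$ for each simple root. Put $e=\sum e_\alpha$ and $J=e+e^T$. We first show that $x+J$ is conjugate to a regular element of $\mathfrak a$ for every $x\in\mathfrak a$.

Let $u=\sum k_\alpha\alpha$ be the element of $\mathfrak a$ on which all simple roots equal $2$. We have $[e_\alpha,e_\alpha^T]=\alpha$, and $[e_\alpha,e_\beta^T]=0$ for distinct simple roots. So $e$, $u$ and $\sum k_\alpha e_\alpha^T$ form an $\mathfrak{sl}_2$-triple. The eigenvalues of $\operatorname{ad}u$ are even, and its kernel is $\mathfrak g_0$. Hence $\dim\ker\operatorname{ad}e=\dim\mathfrak g_0$.

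As $t\to\infty$,

$$\exp(-2t)\exp(t\operatorname{ad}u)(x+J)=e+\exp(-2t)\,x+\exp(-4t)\,e^T\to e .$$

By semicontinuity of rank, $\dim\ker\operatorname{ad}(x+J)\le\dim\mathfrak g_0$. So no root vanishes on a $K$-conjugate of $x+J$ in $\mathfrak a$.

By Fact 3, the function $\langle x+J,\cdot\rangle$ therefore has a unique maximizer $H(x)$ on $M$. By compactness, $H(x)$ is continuous in $x$. The maximum value $g(x)$ is convex and differentiable, with $\nabla g(x)=\pi(H(x))$. Since $J\perp\mathfrak a$, testing on the vertices gives $g(x)\ge\langle x,y\rangle$ for all $y\in P$.

For $\tau>0$ and $y\in P$, let $x(y)$ be the minimizer of the strongly convex function

$$x\mapsto g(x)-\langle x,y\rangle+\tfrac\tau2|x|^2 .$$

It depends continuously on $y$. Comparison with $x=0$ gives $\frac\tau2|x(y)|^2\le g(0)$. Put $j(y)=H(x(y))$. The first-order condition gives

$$|\pi(j(y))-y|=\tau|x(y)|\le\sqrt{2\tau g(0)}.$$

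Take $\tau$ small. ∎

**Theorem 14 (Common boundaries of regions of attraction).** *Let $M$ be a real flag manifold, with arbitrary $\Lambda\ne0$, and consider any flow (4). The stable equilibria are exactly the vertices of $P$. For every nonempty set $S$ of vertices, $\bigcap_{v\in S}\overline{U_v}$ is nonempty and*

$$\dim\bigcap_{v\in S}\overline{U_v}=\dim_H\bigcap_{v\in S}\overline{U_v}=\dim M-\dim F(S).$$

*In particular, two regions are adjacent if and only if their vertices are joined by an edge of $P$.*

*Proof.* The vertices are asymptotically stable by Lemma 12. Their regions have dense union by Theorem 11, so no other equilibrium is stable.

Apply Theorem 2 to the complex of all faces of $P$. By Theorem 7, $U_P=M$ and (A1) holds. The sets $U_F$ are open by Lemma 12, and (A3) follows from Theorem 11.

Each $U_F$ is a neighborhood of $Z_F$. By compactness, it contains every $H$ whose projection is close enough to $F$. So for small $\delta$, the map of Lemma 13 satisfies $j(F)\subset U_F$ for all $F$. This is (A2).

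Theorem 2 now gives the covering dimension. The Hausdorff dimension is no smaller, and it is no larger by (2) and Theorem 11. ∎

For matrices, the faces are explicit.

**Corollary 15.** *Consider a flow (4) on the real symmetric, complex Hermitian or quaternionic Hermitian matrices with a fixed non-scalar spectrum.*

*(i) Two diagonal matrices have adjacent regions if and only if they differ by exchanging two entries that are consecutive among the distinct eigenvalues.*

*(ii) Suppose that the $n$ eigenvalues are distinct, and let $S$ be a nonempty set of diagonal matrices. The closures of their regions meet in co-dimension equal to the number of $k\in\{1,\dots,n-1\}$ for which the set of positions of the $k$ smallest eigenvalues is not the same throughout $S$.*

*Proof.* In all three cases, $P$ is the convex hull of the permutations of the spectrum. By Fact 3(iii), a face is obtained by ordering the positions into blocks, distributing the sorted eigenvalues among the blocks in order, and permuting within each block. A block of size $m$ contributes $m-1$ to the dimension if its eigenvalues are not all equal, and $0$ otherwise. Both statements now follow from Theorem 14. ∎

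Chen's theorem is the case of (i) with real matrices, unit weights and a strongly disjoint spectrum.

## VII. Application of the criterion on perturbed flows

In this section, $M=Sym(\Lambda)$ with $\lambda_1<\dots<\lambda_n$, and $f(H)=[H,[H,\pi(H)]]$. A change of the metric or the potential usually destroys the invariance of the sets $Z_F$. Theorem 2 can still be used.

Call a smooth vector field **convergent** if each of its forward trajectories converges. By Łojasiewicz's theorem [23], this includes the gradient of any analytic potential for any smooth metric.

By Lemma 8, each vertex $v$ is a hyperbolic sink of $f$. So every field $\tilde f$ that is $C^1$-close to $f$ has a unique zero near $v$, again a hyperbolic sink. We denote its region of attraction by $\tilde U_v$.

**Lemma 16.** *Let $r\ge0$. Suppose that every equilibrium $p$ of $f$ has co-index at least $\min\{\dim F(\pi(p)),r+1\}$. Then for every convergent $\tilde f$ sufficiently $C^1$-close to $f$, and every nonempty set $S$ of vertices, the closures of the $\tilde U_v$ with $v\in S$ meet in co-dimension $\dim F(S)$ if $\dim F(S)\le r$. Otherwise they meet in co-dimension greater than $r$.*

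*Proof.* For a nonempty proper face, let $O_F=\{Q_F<\epsilon\}$, with $\epsilon$ from Lemma 12. Put $O_P=M$ and $O_\varnothing=\varnothing$. Every equilibrium of $f$ in $\overline{O_F}$ lies in $Z_F$.

If $\tilde f$ is close to $f$, it points strictly inward along $\{Q_F=\epsilon\}$. So the set $\tilde U_F$ of points whose $\tilde f$-limit lies in $O_F$ is the set of points whose trajectory enters $O_F$. It is open.

By compactness, for $\tilde f$ close enough to $f$, each zero $\tilde p$ of $\tilde f$ has a nearby equilibrium $p$ of $f$ with the following properties.

- For all $F$, we have $\tilde p\in O_F$ if and only if $p\in Z_F$.
- The number of eigenvalues of $D\tilde f(\tilde p)$ with positive real part is at least the co-index of $p$.
- If $p$ is a vertex, then $\tilde p$ is the sink near it.

The first property gives (A1). With the third, it shows that the two definitions of $\tilde U_v$ agree. Lemma 13 gives a map with $j(F)\subset O_F$ for all $F$, so (A2) holds.

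For (A3), we use the center-stable manifold theorem [24, Theorem III.7]. If a zero has $k$ eigenvalues with positive real part, then the points whose forward orbits stay in a small neighborhood of it lie on a $C^1$ submanifold of co-dimension $k$. Any set of zeros is covered by countably many such neighborhoods. Hence the points converging to zeros with at least $k$ such eigenvalues form a set of Hausdorff dimension at most $N-k$.

With the second property, this proves (A3) for the complex of faces of dimension at most $r$. Apply Theorem 2. ∎

**Theorem 17 (Persistence).** *Let the eigenvalues be distinct, and consider convergent fields sufficiently $C^1$-close to $f$.*

*(i) If $\Lambda$ is strongly disjoint, then (1) holds for all such fields and all $S$.*

*(ii) All such fields have the same adjacent pairs as $f$ if and only if $\lambda_{i-1}+\lambda_{i+1}\ne2\lambda_i$ for $1<i<n$.*

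*Proof.* Up to a permutation, an equilibrium $p$ is a direct sum of irreducible blocks. Each block has constant diagonal, equal to the mean of its eigenvalues. The space $R(p)$ is spanned by the roots $d_i-d_j$ with $i$ and $j$ in the same block. Put $b=\pi(p)$.

(i) Different blocks have different means, so every root vanishing on $b$ lies in $R(p)$. The co-index (10) then equals the left side of (11), and is at least $\dim F(b)$. Apply Lemma 16 with $r=n-1$.

(ii) Suppose that no three consecutive eigenvalues form an arithmetic progression. We check the hypothesis of Lemma 16 with $r=1$. By (10), only the case $\dim R(p)=1$ needs attention. Then $p$ has a single nontrivial block, of size two, with eigenvalues $\lambda_i<\lambda_l$ and mean $\mu$.

If $l=i+1$, then $F(b)$ is an edge and the hypothesis holds. Otherwise some $\lambda_m\ne\mu$ lies strictly between $\lambda_i$ and $\lambda_l$. Let $v$ be obtained by diagonalizing the block. Compare the position of $\lambda_m$ in $v$ with that of $\lambda_l$ if $\lambda_m>\mu$, and with that of $\lambda_i$ if $\lambda_m<\mu$. This gives a root with $\alpha(v)>0>\alpha(b)$, so the co-index is at least two.

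Conversely, suppose that $\lambda_{i-1}+\lambda_{i+1}=2\lambda_i$. Let $p$ have leading block

$$\begin{pmatrix}\lambda_i&0&\lambda_{i+1}-\lambda_i\\0&\lambda_i&0\\\lambda_{i+1}-\lambda_i&0&\lambda_i\end{pmatrix},$$

and let it be diagonal elsewhere. Let $\Gamma$ be the circle obtained by rotating $p$ in the coordinate plane $(1,3)$. It is invariant under $f$. The two trajectories leaving $p$ along $\Gamma$ end at diagonal matrices $v$ and $v'$ that differ by exchanging $\lambda_{i-1}$ and $\lambda_{i+1}$. Their regions are not adjacent for $f$.

By Lemma 8 and its proof, the Hessian of $\Psi$ at $p$ has exactly one positive eigenvalue. Its kernel is the two-dimensional space of symmetric matrices supported on the entries $(1,2)$, $(2,3)$ and their transposes. Let $\tilde f$ be the gradient, for the normal metric, of the analytic potential

$$\Psi-\tau\,(H_{12}^2+H_{23}^2),\qquad\tau>0 .$$

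The added term vanishes to second order on $\Gamma$, so $\tilde f=f$ on $\Gamma$. Its Hessian is negative definite on the kernel just described. For small $\tau$, therefore, $p$ is a hyperbolic zero of $\tilde f$ with one unstable direction, and its two unstable trajectories end at the sinks $v$ and $v'$.

By the Hartman-Grobman theorem, the local stable manifold of $p$ lies in the closures of both $\tilde U_v$ and $\tilde U_{v'}$. It is a hypersurface, so these two regions are adjacent for every small $\tau>0$. ∎

## References

[1] X. Chen, "Adjacency criterion for gradient flow with multiple local maxima," arXiv:1412.6731, 2014.

[2] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.* 146, 1991.

[3] M. T. Chu and K. R. Driessel, "The projected gradient method for least squares matrix approximations with spectral constraints," *SIAM J. Numer. Anal.* 27, 1990.

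[4] F. Wegner, "Flow-equations for Hamiltonians," *Ann. Physik* 3, 1994.

[5] H.-D. Chiang, M. W. Hirsch and F. F. Wu, "Stability regions of nonlinear autonomous dynamical systems," *IEEE Trans. Automat. Control* 33, 1988.

[6] M. W. Fisher and I. A. Hiskens, "Hausdorff continuity of region of attraction boundary under parameter variation with application to disturbance recovery," arXiv:2010.03312.

[7] F. Kirwan, *Cohomology of Quotients in Symplectic and Algebraic Geometry*, Princeton University Press, 1984.

[8] A.-L. Mare, "Connectivity and Kirwan surjectivity for isoparametric submanifolds," arXiv:math/0505118.

[9] E. Lerman, "Gradient flow of the norm squared of a moment map," arXiv:math/0410568.

[10] B. Boutin and N. Raymond, "Some remarks about flows of Hilbert-Schmidt operators," arXiv:1511.07406.

[11] B. Knaster, C. Kuratowski and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," *Fund. Math.* 14, 1929.

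[12] J. A. De Loera, E. Peterson and F. E. Su, "A polytopal generalization of Sperner's lemma," *J. Combin. Theory Ser. A* 100, 2002.

[13] O. R. Musin, "Homotopy invariants of covers and KKM type lemmas," arXiv:1505.07629.

[14] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[15] E. H. Spanier, *Algebraic Topology*, McGraw-Hill, 1966.

[16] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed., Birkhäuser, 2002.

[17] J. J. Duistermaat, J. A. C. Kolk and V. S. Varadarajan, "Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups," *Compositio Math.* 49, 1983.

[18] B. Kostant, "On convexity, the Weyl group and the Iwasawa decomposition," *Ann. Sci. École Norm. Sup.* 6, 1973.

[19] S. Savitz and G. Refael, "Stable unitary integrators for the numerical implementation of continuous unitary transformations," *Phys. Rev. B* 96, 115129, 2017.

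[20] C. Tomei, "The topology of isospectral manifolds of tridiagonal matrices," *Duke Math. J.* 51, 1984.

[21] A. M. Bloch, H. Flaschka and T. Ratiu, "A convexity theorem for isospectral manifolds of Jacobi matrices in a compact Lie algebra," *Duke Math. J.* 61, 1990.

[22] B. Kostant, "Lie group representations on polynomial rings," *Amer. J. Math.* 85, 1963.

[23] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982-1983*, Università di Bologna, 1984.

[24] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
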